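# Coalition Formation in Constant Sum Queueing Games Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random merge-and-split dynamics that Singhal, Kavitha and Nair introduced for $n$ competing Erlang-B providers. Their convergence theorem concerns the imperfect anticipation rule, needs an additional assumption, and gives no rate. We show that the worst-case expected number of mergers under this rule is $\Theta(2^n)$. The upper bound holds for every market, starting configuration and admissible way of reallocating payoffs, without the additional assumption. The lower bound holds in a market that satisfies the assumption and has polynomially many servers, when payoffs are reallocated by Nash bargaining with suitable weights. In the same market, proportional reallocation needs only $O(n^2)$ expected mergers. For the perfect anticipation rule, we construct markets that have stable configurations, but in which no move reaches one if providers bargain with weights equal to their server counts.

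## I. Introduction

Providers of a congestible service gain by pooling their servers, since a large pool carries more traffic per server at a given quality of service. When the total demand is fixed, this gain comes at the expense of the other providers, who respond with mergers and splits of their own. A stable arrangement predicts the outcome of this process only if it is reached in a reasonable number of steps.

Much of the work on pooling treats providers with dedicated customers (see, e.g., [3]). Singhal, Kavitha and Nair [1] let the customers choose between coalitions, which makes the game constant sum. They showed that no partition into three or more coalitions is stable, and identified duopolies that are stable against mergers and splits. Their later paper [2] develops this static theory, including the heavy and light traffic regimes. In [1] they also let a uniformly random blocking coalition form at each step. Under their imperfect anticipation rule (RB-IA) and an assumption called A.1, Theorem 6 of [1] states that this process stops almost surely. Any reallocation that benefits the members of the new coalition is allowed. Convergence under their perfect anticipation rule (RB-PA) is left open.

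The closest precedent for our work is in two-sided matching, where random blocking dynamics converge [4] but can take exponential time [5]. Exponential lower bounds are also known for coalition formation with constraints [6] and for team formation [7]. From [5] and [7] we take the general idea of a random walk that is repeatedly pushed away from the stable state. Those constructions design preference lists or networks. In the queueing game one can choose only the server counts and the demand, and the Erlang formula then fixes every coalition value. To our knowledge, no convergence rate has been established for this game.

We make four contributions.

1. Under RB-IA, the expected number of mergers is less than $2^n$, for every market, start and reallocation policy. Assumption A.1 is not needed (Theorem 1).

2. This bound is optimal up to a constant factor, even under A.1. The example has one large provider and $n-1$ single-server providers. Payoffs are reallocated by Nash bargaining, with weight $k^\alpha$ for a provider with $k$ servers. From the grand coalition, the expected number of mergers is $\Omega(2^n)$ if $0<\alpha<1/2$, and $\Omega(2^{n/2})$ if $1/2\le\alpha\le1$ (Theorem 2).

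3. In the same markets, proportional reallocation needs $O(n^2)$ expected mergers (Theorem 3). Thus the division of payoffs cannot prevent convergence under RB-IA, but it can slow it down exponentially.

4. Under RB-PA, convergence can fail altogether. We give markets with stable configurations in which, under bargaining with $\alpha=1$, the dynamics run forever from every unstable start (Theorem 4).

## II. Model and Preliminaries

This section recalls the model of [1] and defines the reallocation policies.

### A. System model

The agents form the set $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ owns $N_i\ge 1$ servers of unit rate. Write $N_S=\sum_{i\in S}N_i$ and $N=N_{\mathcal N}$. A loss system with $k$ servers and arrival rate $\lambda$ has blocking probability $B$, where

$$\frac1B=\sum_{j=0}^{k}\ \prod_{i=0}^{j-1}\frac{k-i}{\lambda}.\tag{1}$$

Given a partition $\mathcal P$ of $\mathcal N$, each coalition $C\in\mathcal P$ operates one system with $N_C$ servers. The total arrival rate $\Lambda$ splits into the unique rates $\lambda_C^{\mathcal P}$ that equalise the blocking probabilities (the Wardrop equilibrium). The value of $C$ is $\lambda_C^{\mathcal P}$.

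Let $v(S)=\min_{\mathcal P\ni S}\lambda_S^{\mathcal P}$ be the pessimistic value of $S$, denoted $\underline\lambda_S$ in [1]. Let $\Psi(k)$ be the arrival rate per server of a system with $k$ servers whose only competitor has $N-k$ servers, and put $\Psi(N)=\Lambda/N$.

**Lemma 1.**

*(i) For nonempty $S\ne\mathcal N$, the minimum defining $v(S)$ is attained only at $\{S,\mathcal N\setminus S\}$. Hence $v(S)=N_S\Psi(N_S)$ and $v(S)+v(\mathcal N\setminus S)=\Lambda$.*

*(ii) The function $v$ is superadditive.*

*(iii) For $k<N$, the difference $\Psi(k)-\Lambda/N$ has the sign of $k-N/2$.*

*(iv) $\Psi$ is strictly increasing on $1\le k\le N/2$.*

**Proof:** See Appendix A. ∎

Parts (i)–(iii) are essentially contained in [1, Theorem 1].

### B. Blocking rules

A *configuration* is a partition $\mathcal P$ together with payoffs $\phi_i\ge0$ such that $\phi(C):=\sum_{i\in C}\phi_i=\lambda_C^{\mathcal P}$ for all $C\in\mathcal P$. A *merger* is a union $Q$ of two or more coalitions of $\mathcal P$. A *split* is a nonempty proper subset $Q$ of some $C\in\mathcal P$. It produces the partition $\hat{\mathcal P}$ in which $Q$ and $C\setminus Q$ replace $C$.

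**RB-PA rule:** A merger or split $Q$ blocks if

$$v(Q)>\phi(Q).\tag{2}$$

**RB-IA rule:** A merger blocks if (2) holds. A split blocks if both of the following hold:

$$\Psi(N_Q)>\lambda_C^{\mathcal P}/N_C,\tag{3}$$

$$\lambda_Q^{\hat{\mathcal P}}>\phi(Q).\tag{4}$$

A configuration is *stable* if nothing blocks it. We call a coalition with more than $N/2$ servers the *leader* of its partition.

**Lemma 2.**

*(i) If the coalitions of $\mathcal P$ are divided into two nonempty groups, at most one group forms a blocking merger. The merger of all coalitions never blocks. If $|\mathcal P|\ge3$, every merger of all but one of them blocks.*

*(ii) Under RB-IA, a blocking split $Q$ has $N_Q>N/2$. Thus only a leader can split, and $Q$ is the new leader.*

**Proof:** See Appendix A. ∎

### C. Dynamics and reallocation policies

At each step, a uniformly random blocking coalition $Q$ forms. We call $Q$ the *mover*, and the other coalitions of the new partition *non-movers*. A *policy* then selects payoffs consistent with the new partition, with a strict gain for each member of $Q$. It may be randomised and may depend on the past. The dynamics stop at a stable configuration.

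Let $T$ be the total number of mergers. At most $n-1$ splits can occur in a row, so the total number of moves lies between $T$ and $n(T+1)$.

**Bargaining policy with exponent $\alpha$:** Each coalition $C$ of the new partition $\mathcal P'$ pays its members

$$\phi_i'=z_i+\frac{N_i^\alpha}{\sum_{j\in C}N_j^\alpha}\Big(\lambda_C^{\mathcal P'}-\sum_{j\in C}z_j\Big).\tag{5}$$

This is the weighted Nash bargaining solution [8] with disagreement payoffs $z_i$. A member of the mover can refuse the move, so its $z_i$ is its previous payoff $\phi_i$. A member of a non-mover can operate alone, so its $z_i$ is $v(\{i\})$.

The surplus in parentheses is positive for the mover. It is nonnegative for non-movers, by Lemma 1(ii). So (5) is a valid policy in every market, and it preserves the inequalities $\phi_i\ge v(\{i\})$.

Finally, let $\mathbb C^*$ be the set of coalitions that maximise $\Psi(N_C)$. The assumption made in [1] is the following.

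**A.1:** If $C$ contains no member of $\mathbb C^*$, then $\Psi(N_S)<\Psi(N_C)$ for all nonempty $S\subsetneq C$.

## III. Dynamics under RB-IA

We first bound the number of mergers in every market, and then show that the bound is attained up to a constant factor.

### A. Upper bound

**Theorem 1 [Convergence].** *Under RB-IA, for every market, initial configuration and policy,*

$$\mathbb E[T]\le 3\cdot2^{n-2}+n-5<2^n.$$

*In particular, the dynamics stop almost surely.*

**Proof:** By Lemma 2, only mergers occur while there is no leader, and there are at most $n-2$ of these. Once there is a leader, there always is one.

Let the coalitions other than the leader have $d_1,\dots,d_j$ agents, and put

$$F=\sum_{i=1}^j(2^{d_i}-2).$$

For $j\ge1$, writing $y_i=2^{d_i-1}-1\ge0$, we have

$$2^{d_1+\dots+d_j}=2^j\prod_i(1+y_i)\ge2^j\Big(1+\sum_iy_i\Big)=2^j+2^{j-1}F.\tag{6}$$

Hence $0\le F\le2^{n-1}-2$. Applied to a subfamily, (6) shows that a merger without the leader does not decrease $F$. A split does not decrease $F$ either.

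Suppose now that the next move is a merger, so that $j\ge2$. It is uniform among the blocking mergers, of which there are at most $2^j-1$ by Lemma 2(i).

In a blocking merger that includes the leader, the leader absorbs a nonempty proper subfamily of the $j$ coalitions. Each coalition lies in $2^{j-1}-1$ such subfamilies. The decreases of $F$ caused by all these mergers therefore sum to at most $(2^{j-1}-1)F$.

On the other hand, the merger of all $j$ coalitions blocks. By (6), it increases $F$ by at least $(2^{j-1}-1)F+2^j-2$. So the conditional expected increase of $F$ is at least

$$\frac{2^j-2}{2^j-1}\ge\frac23 .$$

Summing over any finite number of moves, the expected number of mergers made in the presence of a leader is at most $\frac32(2^{n-1}-2)$. Monotone convergence completes the proof. ∎

Removing A.1 matters even for small markets. Take the server counts $(9,7,6,5,3)$ used in [1], and let $\Lambda\to0$. Then $\Psi(k)/\Lambda\to1/k$ for $k>N/2$, so $\mathbb C^*$ consists of the coalitions with 16 servers. The coalition with counts $(9,6,5,3)$ contains none of them, yet its subset $(9,5,3)$ has a larger $\Psi$. So A.1 fails.

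### B. Lower bound

Fix $\alpha\in(0,1]$. Choose an integer $\kappa\ge8$ with $\kappa\alpha\ge4$, and also $\kappa(1-2\alpha)\ge2$ if $\alpha<1/2$. For example, $\kappa=12$ works for $\alpha=1/3$, and $\kappa=8$ works for $\alpha=1$. Consider the market

$$N_1=n^\kappa,\qquad N_2=\dots=N_n=1,\qquad\Lambda=n^3N.\tag{7}$$

**Theorem 2 [Exponential time].** *Consider market (7) under RB-IA and the bargaining policy with exponent $\alpha$. There are constants $c_1,c_2>0$ such that the following hold for all large $n$.*

*(i) The market satisfies A.1.*

*(ii) Start from the grand coalition, with payoffs given by (5) for $z_i=v(\{i\})$. Then, for every integer $k\ge1$,*

$$\Pr(T\le k)\le\begin{cases}c_1k\,2^{-n}&\text{if }0<\alpha<1/2,\\ c_1k\,2^{-n/2}&\text{if }1/2\le\alpha\le1.\end{cases}$$

*Consequently $\mathbb E[T]\ge c_22^n$ in the first case and $\mathbb E[T]\ge c_22^{n/2}$ in the second.*

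*(iii) If $\alpha<1/2$, then $\mathbb E[T]\ge c_22^n$ also when all agents start alone.*

**Proof:** See Appendix B. ∎

The mechanism is as follows. Bargaining pays each small partner of agent 1 slightly more than it could earn alone. The leader therefore gains by expelling one of them. It loses by expelling two at once, because they would pool their servers. After an expulsion there are three coalitions and three equally likely mergers. The expelled agent may join the rival, which is one step of progress. It may rejoin the leader. Or the leader may absorb the rival, which undoes a substantial part of the progress made so far. Reaching stability takes a run of order $n$ favourable outcomes.

The argument for Theorem 6 of [1] uses a split directly to a member of $\mathbb C^*$, and checks only condition (3) for it. In our example that split can fail condition (4). This is why Theorem 1 needed a different argument.

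### C. Proportional payoffs

The delay in Theorem 2 disappears under the proportional payoffs of [1].

**Theorem 3.** *Consider market (7) under RB-IA, with any policy under which non-movers divide their values in proportion to server counts. Then $\mathbb E[T]=O(n^2)$ from every initial configuration.*

**Proof:** See Appendix C. ∎

Proportional division is (5) with $\alpha=1$ and $z_i=0$. So merely raising the non-movers' disagreement payoffs from zero to their stand-alone values changes the time from polynomial to exponential.

## IV. Dynamics under RB-PA

Stable configurations always exist under RB-PA [1, Theorem 5]. The next result shows that Theorem 1 nevertheless has no analogue for this rule.

**Theorem 4 [Non-convergence].** *Let $n$ be sufficiently large, and let $K$ be sufficiently large in terms of $n$. Consider the market with $N_i=Ki$ for $1\le i\le n$ and $\Lambda=N-N^{3/4}$. Suppose that non-movers use the bargaining policy with $\alpha=1$. Then no move leads to an RB-PA stable configuration, however the mover divides its gain. Hence the RB-PA dynamics never stop from any unstable initial configuration.*

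**Proof:** See Appendix C. ∎

A very large coalition is unstable here under every division of its value. A coalition of moderate size is unstable when it bargains as a non-mover, because its largest member is then overpaid. Every duopoly produced by a move has one of these two defects.

## V. Conclusions

Under RB-IA, the random dynamics always converge, and the worst case over markets, starts and policies is $\Theta(2^n)$ expected mergers. Under RB-PA, a standard bargaining policy can keep them from converging at all. The negative results concern specific policies, and Theorem 3 shows that some such restriction is needed in market (7). We have not determined the exact exponential rate for $\alpha\ge1/2$, nor whether proportional reallocation takes polynomial time in every market.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** Put $\lambda=ku$ in (1). The factors become $(1-i/k)/u$, so $1/B$ is strictly decreasing in $u$ and strictly increasing in $k$. Hence the rate per server $u(k,B)$ at which $k$ servers have blocking probability $B$ is strictly increasing in both arguments. This is the classical economy of scale (see [9]).

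(i) Suppose that some coalitions merge. At the old blocking probability, their union would take more traffic than its parts did. So the equilibrium blocking probability falls, and every other coalition strictly loses. Apply this to the coalitions outside $S$.

(ii) If $S$ and $S'$ are disjoint and their union is $\mathcal N$, use (i). Otherwise, merge them in the partition formed by $S$, $S'$ and the remaining agents. The third coalition loses, so $v(S\cup S')>v(S)+v(S')$.

(iii) The larger of two competing systems has the larger rate per server, and $\Lambda/N$ is a weighted average of the two rates.

(iv) Let $s<m\le N/2$, and let $B$ be the equilibrium blocking probability for sizes $m$ and $N-m$. Then $u(s,B)<u(m,B)=\Psi(m)$, and

$$(N-s)\,u(N-s,B)>(N-m)\,u(N-m,B)+(m-s)\,u(m,B)=\Lambda-s\Psi(m).$$

Offer the rates $s\Psi(m)$ and $\Lambda-s\Psi(m)$ to systems of sizes $s$ and $N-s$. The first has blocking probability above $B$, and the second below $B$. So the first receives less than $s\Psi(m)$ at equilibrium. ∎

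**Proof of Lemma 2:** (i) By Lemma 1(i), the quantities $v(Q)-\phi(Q)$ for two complementary sets sum to zero. Also $v(\mathcal N)=\phi(\mathcal N)$. If $|\mathcal P|\ge3$ and $C\in\mathcal P$, then $v(C)<\phi(C)$, so $\mathcal N\setminus C$ blocks.

(ii) Condition (3) gives $\Psi(N_Q)>\Psi(N_C)$. By Lemma 1(iv), $N_C>N/2$. Hence $\Psi(N_Q)>\Lambda/N$, and $N_Q>N/2$ by Lemma 1(iii). ∎

## Appendix B: Proof of Theorem 2

Throughout, $n$ is large. Put $\rho=\Lambda/N=n^3$ and $\eta=N_1^{-\alpha}$. The choice of $\kappa$ gives

$$1/N\le\eta\le n^{-4},\qquad\text{and}\qquad\eta^2\ge8n/N\ \text{ if }\alpha<1/2.\tag{8}$$

Call agents $2,\dots,n$ *small*. The leader $L$ is always the coalition of agent 1, and its small members are the *partners*. In a duopoly $\{L,D\}$, we call $D$ the *rival* and $|D|$ the *level*. For the grand coalition we take $D=\emptyset$. For a small agent $i$, define its *bonus* and its *deficit* by

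$$b_i=\phi_i-v(\{i\}),\qquad t_i=\rho-\phi_i,$$

and write $t(R)=\sum_{i\in R}t_i$.

In a duopoly or the grand coalition, let $R$ be a nonempty set of partners. The gain from the split $L\setminus R$ is

$$G(R)=\lambda^{\hat{\mathcal P}}_{L\setminus R}-\phi(L\setminus R).$$

We call $R$ *expellable* if $G(R)>0$.

### Step 1: The available moves

**Lemma 3.**

*(i) In any partition, a coalition $E$ of small agents satisfies*

$$\rho|E|-\lambda_E^{\mathcal P}=1+\Big(1-\frac1{|E|}\Big)n^{-3}+O(n^{-6}).$$

*(ii) A.1 holds. No split blocks a partition with three or more coalitions. In a duopoly or the grand coalition, every split $L\setminus R$ satisfies (3), and the blocking coalitions are exactly those with $R$ expellable.*

*(iii) We have $G(R)=1-t(R)+O(n^{-3})$ and $G(\{i\})>b_i-(|D|+2)/N$.*

*(iv) Suppose that the leader of a duopoly or of the grand coalition has $p$ partners and uses (5) with $z_i=v(\{i\})$. Then every partner has $(p-2)\eta\le b_i\le n\eta$.*

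**Proof:** (i) Let $B$ be the blocking probability under $\mathcal P$, and put $c_{\mathcal P}=1/(1-B)$. Consider a coalition with $k$ servers and rate $\lambda$. Its stationary number $J$ of idle servers satisfies $\Pr(J=j)=B\prod_{i<j}(k-i)/\lambda$. Put $\tau=\mathbb E[J\mid J\ge1]$. The mean number of busy servers is $\lambda(1-B)=k-(1-B)\tau$, so

$$\lambda=c_{\mathcal P}k-\tau.\tag{9}$$

In particular $u(1,B)=c_{\mathcal P}-1$. Thus every coalition has $c_{\mathcal P}-1\le\lambda/k<c_{\mathcal P}$. Since $\rho$ is an average of these ratios, $|\lambda/k-\rho|\le1$.

Given $J\ge1$, the values $J=1$ and $J=2$ have relative weights $1$ and $(k-1)/\lambda$, and $J=j$ has relative weight at most $(k/\lambda)^{j-1}$. Therefore, uniformly in $k$,

$$\tau=1+\frac{1-1/k}{\rho}+O(\rho^{-2}).$$

Summing (9) over the coalitions gives

$$c_{\mathcal P}=\rho+\frac{|\mathcal P|}{N}\big(1+O(n^{-3})\big).\tag{10}$$

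Substituting in (9) proves (i), since $|E||\mathcal P|/N\le n^{-6}$.

(ii) Let $g(d)=\rho d-v(E)$ for a set $E$ of $d$ small agents, with $g(0)=0$. By (i), $g(d+1)-g(d)\ge n^{-5}-O(n^{-6})>0$ for $0\le d\le n-2$. Hence

$$\Psi(N-d)=\rho+\frac{g(d)}{N-d}$$

is strictly increasing on $0\le d\le n-1$. So $\mathbb C^*=\{\{1\}\}$, and A.1 follows from Lemma 1(iv). With Lemma 2, this monotonicity also gives the claim for duopolies and the grand coalition.

If $|\mathcal P|\ge3$, then (i) gives $\lambda_L^{\mathcal P}/N_L\ge\rho+(2-o(1))/N$. This exceeds $\Psi(N_1)=\rho+(1+o(1))/N$, so (3) fails for every split of the leader. By Lemma 2(ii), no other coalition can split.

(iii) Since the game is constant sum,

$$G(R)=\phi(R)-\lambda_R^{\hat{\mathcal P}}-\big(\lambda_D^{\hat{\mathcal P}}-\lambda_D^{\mathcal P}\big),$$

where the last term is absent if $D=\emptyset$. The first claim now follows from (i).

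Let $R=\{i\}$. If $D=\emptyset$, then $G(R)=b_i$. Otherwise, (9) with $\tau=1$ and (10) give

$$\lambda_{\{i\}}^{\hat{\mathcal P}}-v(\{i\})=\frac{1+O(n^{-3})}{N}.$$

By (1), $\lambda(1/B-1)$ is nonincreasing in $\lambda$ for fixed $k$. Also $1/B-1=1/(c_{\mathcal P}-1)$ and $\lambda_D^{\hat{\mathcal P}}>\lambda_D^{\mathcal P}$. Hence

$$\lambda_D^{\hat{\mathcal P}}-\lambda_D^{\mathcal P}\le\lambda_D^{\mathcal P}\,\frac{c_{\hat{\mathcal P}}-c_{\mathcal P}}{c_{\mathcal P}-1}=\frac{|D|}{N}\big(1+O(n^{-3})\big).$$

The two displayed quantities sum to less than $(|D|+2)/N$.

(iv) With $d=n-1-p$, the surplus in (5) equals $p\,g(1)+g(d)-g(n-1)$. This lies between $p-1-O(n^{-3})$ and $p+O(n^{-3})$. Each partner receives the fraction $\eta/(1+p\eta)$ of it, and this fraction lies in $[(1-n^{-3})\eta,\eta]$. ∎

This proves Theorem 2(i).

### Step 2: Rounds and epochs

From a duopoly $\{L,D\}$, the dynamics proceed in *rounds*. First a uniformly random expellable set $R$ is expelled. Then, by Lemmas 2(i) and 3(ii), one of three mergers occurs:

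- an *advance*, in which $R$ merges with $D$;
- a *return*, in which $R$ merges with the leader;
- a *swap*, in which $D$ merges with the leader and $R$ becomes the rival.

Each type has probability $1/3$, independently of the past. We may therefore draw the types beforehand, without changing the conditional law of any expulsion.

Call a duopoly configuration with $p$ partners *regular* if every partner has $(p-2)\eta\le b_i\le(n+2)\eta$. The leader is a non-mover in an advance, so every advance produces a regular configuration, by Lemma 3(iv). An *epoch* starts at a regular configuration and ends with the next advance. In every other move of an epoch, the leader is the mover. Put

$$\ell=\begin{cases}n-3&\text{if }\alpha<1/2,\\ \lfloor n/2\rfloor-2&\text{if }\alpha\ge1/2.\end{cases}$$

**Lemma 4.** *Consider an epoch that starts with a rival $D_0$ of size $d<\ell$. Suppose that fewer than $2(\ell-d)$ rounds have been played, none of them an advance. Then:*

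*(i) every expellable set is a singleton or a subset of $D_0$;*

*(ii) every nonempty subset of an expellable set is expellable;*

*(iii) an expellable set exists.*

**Proof:** Let $A$ be the initial set of partners, and put $p=|A|=n-1-d\ge3$.

We prove (i) and (ii) by induction on the rounds, together with the bound $t_i\ge1/(2n)$ for all partners. By the induction hypothesis, every expelled set and every rival so far has been a singleton or a subset of $D_0$.

Each earlier split had surplus at most $2$, by Lemma 3(iii). The surplus of each earlier merger was the loss of the remaining coalition, which is $O(n^{-3})$ by Lemma 3(i). There have been at most $4n$ moves. So, during an unbroken spell as a partner in this epoch, an agent's payoff rises by at most $8n\eta=O(n^{-3})$.

An initial partner starts with deficit $1+O(n^{-3})$. A coalition $E$ that merges with the leader was a non-mover in the preceding split, so it divided its value equally. Its members therefore arrive with deficits $1/|E|+O(n^{-3})$. If $E$ meets $A$, then $|E|=1$. It follows that every partner has $t_i\ge1/(2n)$, and every partner in $A$ has $t_i=1+O(n^{-3})$.

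By Lemma 3(iii), a set containing a member of $A$ and another partner has $G\le-1/(2n)+O(n^{-3})<0$. This proves (i). Removing one agent from a set of size at least two increases $G$ by at least $1/(2n)-O(n^{-3})>0$. This proves (ii).

For (iii), call a member of $A$ *fresh* until its first expulsion in the epoch. A fresh agent has bonus at least $(p-2)\eta$. By (i), each round expels at most one member of $A$, and the rival has at most $d$ members.

*Case $\alpha\ge1/2$.* Here $p-2\ge d+2$. By (8) and Lemma 3(iii), every fresh agent can be expelled alone. One exists, because $p\ge2(\ell-d)$.

*Case $\alpha<1/2$.* By (8), $(d+2)/N\le\eta^2/4\le\eta/2$. So a fresh agent can be expelled alone, with surplus at least $\eta/2$. Bonuses are never negative, so this expulsion leaves every remaining partner with bonus at least $\eta^2/4$. By Lemma 3(iii), each of them can then be expelled alone for as long as it remains a partner in this epoch.

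The last fresh agent is expelled no earlier than round $p$. At that moment at least $p-2$ members of $A$ remain partners, since the rival contains at most one member of $A$. Expelling all of them takes at least $p-2$ further rounds. Since $2p-2\ge2(\ell-d)$, an expellable set exists. ∎

### Step 3: The cost of a swap

In the setting of Lemma 4, let $R$ be the next expelled set. For any set $U$ of agents determined by the past, and any $z\ge1$,

$$\mathbb E\big[z^{|R\cap U|}\mid\text{past}\big]\le2\Big(\frac{1+z}{2}\Big)^{|U|}.\tag{11}$$

Indeed, the expellable sets together with $\emptyset$ form a family closed under taking subsets. At most a fraction $2^{-|S|}$ of its members contain a given set $S$. Discarding $\emptyset$ at most doubles this fraction. Now expand $z^{|R\cap U|}=\sum_{S\subseteq R\cap U}(z-1)^{|S|}$.

Fix merger types for which the first advance occurs within $2(\ell-d)$ rounds and is preceded by a swap. Let $R'$ be the set expelled in the round of the last such swap, and $R$ the set expelled in the round of the advance. Returns do not change the rival, so the new level is $Y=|R'|+|R|$.

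Put $y=|R'\cap D_0|$. By Lemma 4(i), $Y\le2+y+|R\cap(D_0\setminus R')|$. Applying (11) first to $R$ and then to $R'$ gives

$$\mathbb E[2^Y]\le8\,\mathbb E\big[2^y(3/2)^{d-y}\big]=8(3/2)^d\,\mathbb E\big[(4/3)^y\big]\le16(7/4)^d.\tag{12}$$

### Step 4: A potential for the epochs

Start from a regular configuration of level $X_0<\ell$, and let $X_k$ be the level after $k$ epochs. We send this sequence to an absorbing state $\dagger$ in two cases: an epoch ends at level at least $\ell$, or an epoch starting at level $d$ has no advance in its first $2(\ell-d)$ rounds. By Lemma 4(iii), the sequence is well defined, and $X_k\ne\dagger$ implies $T>k$.

For $1\le d\le\ell$, put

$$W(d)=2^\ell(4/9)^{\ell-d},\qquad V(d)=2^d+(15/8)^d-\tfrac12W(d),$$

and let $V(\dagger)=2^\ell/16$. Since $W(d)\le2^d$, we have $2^{d-1}\le V(d)\le2^{d+1}$. In particular $V(\dagger)\le V(\ell)$.

Given $X_k=d$, there are three possibilities.

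1. There is no advance within $2(\ell-d)$ rounds. This has probability $(4/9)^{\ell-d}$, and contributes $W(d)/16$ to the expectation of $V(X_{k+1})$.
2. There is such an advance, with no swap before it. This has probability at most $1/2$. No member of $D_0$ has become a partner, so the new level is $d+1$ by Lemma 4(i). The contribution is at most $V(d+1)/2$.
3. There is such an advance, with a swap before it. This has probability at most $1/2$, and $V(X_{k+1})\le2^{Y+1}$. By (12), the contribution is at most $16(7/4)^d$.

Using $W(d+1)=\frac94W(d)$, we obtain

$$\mathbb E[V(X_{k+1})\mid\text{past}]\le V(d)-\tfrac1{16}(15/8)^d+16(7/4)^d\le V(d)+c_0$$

for an absolute constant $c_0>0$, because $7/4<15/8$. Markov's inequality now gives

$$\Pr(T\le k)\le\Pr(X_k=\dagger)\le16\big(2^{X_0+1}+c_0k\big)2^{-\ell}.\tag{13}$$

### Step 5: The initial configurations

**Proof of part (ii):** In the initial grand coalition, every partner has bonus in $[(n-3)\eta,n\eta]$ and deficit $1+O(n^{-3})$. By Lemma 3(iii), the expellable sets are exactly the singletons. The first move raises the bonus of each remaining partner by at most $2\eta$, so it produces a regular configuration of level $1$. The tail bounds follow from (13). Taking $k$ to be a small constant multiple of $2^\ell$ gives the bounds on $\mathbb E[T]$.

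**Proof of part (iii):** Suppose that agent 1 is alone and there are $j\ge3$ other coalitions. Any union $Q$ of $r\ge2$ of them blocks, since Lemma 3(i) gives $v(Q)-\phi(Q)=r-1+O(n^{-2})$. By Lemma 2(i), a merger that includes agent 1 then blocks exactly when it leaves out a single coalition.

Thus $j$ moves lead to three coalitions with agent 1 alone, and $j+1$ moves lead to a duopoly. All other moves keep agent 1 alone, with a smaller $j\ge3$. So with probability at least $3/7$ the dynamics reach a partition $\{\{1\},E,E'\}$, where we take $|E|\ge(n-1)/2$.

With probability $1/3$, agent 1 next merges with $E$. After this merger, $t(E)\le1+O(n^{-3})$. Of any two complementary subsets of $E$, one has deficit at most $2/3$, and so is empty or expellable. Hence at least $2^{|E|-1}-1$ sets are expellable. Only $o(2^{|E|})$ subsets of $E$ have more than $3|E|/4$ members. So with probability $1-o(1)$, at least $|E|/4$ partners survive the next expulsion. An advance follows with probability $1/3$.

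With probability at least $1/21-o(1)$, the dynamics therefore reach a regular configuration of level at most $7n/8$. Apply (13) from there, with $k$ a small constant multiple of $2^n$. ∎

## Appendix C: Remaining proofs

**Proof of Theorem 3:** Lemma 3(ii) does not depend on the policy. So the dynamics stop or reach a duopoly after at most $n-2$ mergers, and then proceed in rounds.

After an advance, the leader has proportional payoffs, and (3) then implies (4). Every nonempty set of partners is therefore expellable, and each partner survives the next expulsion with probability at most $1/2$.

Let $m=\lceil\log_2n\rceil+1$. From any duopoly, the next $m+1$ merger types are all advances with probability $3^{-m-1}$. Given this, the probability that the dynamics complete these rounds and some partner remains is at most $n2^{-m}\le1/2$. A duopoly without partners is stable. Hence

$$\mathbb E[T]\le n+2(m+1)3^{m+1}=O(n^{\log_23}\log n)=O(n^2).\qquad∎$$

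**Proof of Theorem 4:** Put $\Delta=N^{3/4}$ and $x_S=N_S/N$. The shares $x_i=2i/(n(n+1))$ do not depend on $K$. Define the strictly increasing function

$$\gamma(x)=\frac{\sqrt x}{\sqrt x+\sqrt{1-x}},\qquad\text{which satisfies}\qquad\sqrt x-x\le\gamma(x)\le\sqrt x.$$

We first show that, for fixed $n$ and nonempty $S\ne\mathcal N$, as $K\to\infty$,

$$v(S)=N_S-\big(\gamma(x_S)+o(1)\big)\Delta.\tag{14}$$

Let $x=x_S$, fix $y\in(0,1)$, and offer the rate $\lambda=k-y\Delta$ to $k=xN$ servers. The blocking probability is $\Pr(Z=k)/\Pr(Z\le k)$, where $Z$ is Poisson with mean $\lambda$. The denominator tends to $1$ by Chebyshev's inequality. Stirling's formula gives

$$\log B=k-\lambda+k\log(\lambda/k)+O(\log N)=-(1+o(1))\frac{y^2}{2x}\sqrt N.$$

The complement receives the rate $N-k-(1-y)\Delta$, and the same formula holds for it with $1-x$ and $1-y$. So for large $K$, the coalition $S$ has the higher blocking probability if $y<\gamma(x)$, and the lower one if $y>\gamma(x)$. Monotonicity in the arrival rate proves (14).

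By Lemma 2(i), no move produces the grand coalition, and every partition with three or more coalitions is unstable. It remains to consider a move that produces a duopoly, with mover $C$ and non-mover $D$. There are finitely many coalitions, so a single threshold for $K$ serves in all the comparisons below.

*Case 1: $x_D\le1/10$.* Let $i\in C$ maximise $\phi_i/N_i$, and put $Q=C\setminus\{i\}$. For $n\ge50$ we have $0.86\le x_Q<x_C$. The function

$$\frac{\gamma(x)}x=\frac1{x+\sqrt{x(1-x)}}$$

is strictly increasing for $x\ge(2+\sqrt2)/4=0.853\ldots$. By (14), $\Psi(N_Q)>\Psi(N_C)$ for large $K$. Hence $\phi(Q)\le N_Q\Psi(N_C)<v(Q)$, and $Q$ blocks.

*Case 2: $x_D>1/10$.* Then $|D|>n/20$. Let $m$ be the largest index in $D$. By (5) and (14), as $K\to\infty$,

$$\frac{\phi_m-N_m}{\Delta}\longrightarrow\frac{x_m}{x_D}\left[\sum_{j\in D}\Big(\gamma(x_j)-\frac{x_j}{x_m}\gamma(x_m)\Big)-\gamma(x_D)\right].$$

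By the bounds on $\gamma$, the expression in square brackets is at least

$$\sum_{j\in D}\sqrt{x_j}\,\big(1-\sqrt{j/m}\big)-2.$$

All terms of this sum are nonnegative. At least $n/40-2$ indices $j\in D$ satisfy both $j\ge n/80$ and $m-j\ge n/80$. Each of them contributes at least $1/\big(160\sqrt{40(n+1)}\big)$. So the bracket is positive for large $n$, uniformly in $D$.

Thus $\phi_m>N_m$ for large $K$. Put $Q=D\setminus\{m\}$. Then

$$\phi(Q)<v(D)-N_m<v(Q),$$

where the last inequality follows from (14) and $\gamma(x_Q)<\gamma(x_D)$. So $Q$ blocks. ∎
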